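# Compressing Probability Distributions with Nearly Optimal Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose we must store a distribution on $n$ items without underestimating any probability by more than a factor $\rho$. For $\rho\ge 1+n^{-O(1)}$, we show that the worst-case cost is $(n-1)\log_2\frac{\rho}{\rho-1}\pm O(\log n)$ bits. This cost can be met in polynomial time, given a fixed, randomly chosen key that does not depend on the distribution. With $o(n)$ more bits and no key, we obtain deterministic linear-time construction and constant-time queries. In particular, the best ratio possible with $2n-2$ bits tends to $4/3$.

*Key words:* Data compression, succinct data structures

## 1 Introduction

A compressor that uses a statistical model must often store or send that model, which is expensive when the alphabet is large. An approximation is usually enough, provided it makes no outcome look much rarer than it is. For distributions $P=p_1,\dots,p_n$ and $Q=q_1,\dots,q_n$ with $n\ge2$, we say that $Q$ *approximates $P$ with ratio* $\rho>1$ if $p_i\le\rho q_i$ for every $i$. Coding with $Q$ then adds at most $\log\rho$ bits to the ideal length of each codeword, where logarithms are binary. In particular, the relative entropy satisfies
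$$D(P\|Q)=\sum_i p_i\log\frac{p_i}{q_i}\le\log\rho .$$

Gagie [5] obtained ratio 4, and hence $D(P\|Q)<2$, with $2n-2$ bits and $O(n)$ time. He refined this to ratio $2+2^{3-k}$ with $kn-2$ bits, and asked for better tradeoffs. The best earlier tradeoff we know of comes from rounding to positive multiples of $1/m$ [13,15,10]. As Luo, Gabrys and Farnoud show [10, Corollary 15], this gives ratio $m/(m-n+1)$ with $\lceil\log\binom{m-1}{n-1}\rceil$ bits. Thus $2n-2$ bits give a ratio of about 2, and ratio $4/3$ costs about $3.25n$ bits. More generally, Compton et al. [2] proved that every compact convex set of non-negative vectors is dominated, within a constant factor, by $2^{O(n)}$ of its points.

In this paper we determine the tradeoff and attain it efficiently. Let
$$B=B(n,\rho)=(n-1)\log\frac{\rho}{\rho-1}.$$
In Section 2 we obtain any ratio $\rho\ge1+n^{-O(1)}$ with $B+O(\log n)$ bits and polynomial time. The encoder and decoder share a key of polynomial length, which is not counted in the space; almost every key works for all distributions at once. In Section 3 we show that every method needs $B-O(\log n)$ bits, whatever its running time and whatever fixed key it uses. Finally, in Section 4, we give a deterministic data structure that needs no key, occupies $B+o(n)$ bits, is built in $O(n)$ time and returns any $q_i$ in $O(1)$ time. Within the space and time bounds of Gagie's main theorem, it reduces the ratio from 4 to $4/3+o(1)$, and $4/3$ is optimal.

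For large $n$, this gives $D(P\|Q)<0.416$ with $2n-2$ bits. Our optimality claims concern only the ratio: when many bits per item are available, methods designed for relative entropy alone give smaller relative entropy [1,2,16]. Our bounds are asymptotic, and we have not tried to reduce the degree of the polynomial in Section 2. Arithmetic on the input numbers, including rounding, is counted as taking constant time.

## 2 An Algorithm for Nearly Optimal Compression

The distributions that approximate $P$ with ratio $\rho$ form a copy of the probability simplex scaled by $1-1/\rho$. A uniformly random $Q$ is therefore suitable with probability $2^{-B}$. We could search a shared list of random candidates and store a position in it, but this takes about $2^B$ steps.

Instead, we arrange the candidates in a random tree that the encoder can prune. Tree codes for lossy compression go back to Jelinek [7], and Lehmann et al. [8] search a nearly critical random tree to store successful hash seeds with very little overhead. Here, however, the path to a suitable node is too long to store. We give each node a shorter random label, as in random binning [3], and choose the label lengths so that the decoder can also prune the tree without knowing $P$.

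Fix an integer $N\ge n$; we will handle all $\rho\ge1+1/N$ together. For a vector $y$, let $|y|$ be the sum of its entries. Inequalities and minima of vectors are taken entrywise. Set
$$L=40N^2,\qquad K=1600L^4,\qquad r=\lceil\log(80N^3)\rceil,\qquad \theta=1-2^{-r}.$$
Let $M$ be the largest integer with $\theta^M\ge1/2$, and let $\alpha=\theta^M$. Then $2^{r-1}\le M<2^r$, so $M\ge40N^3\ge L$. Since $1\le2\alpha<1/\theta$,
$$1\le(2\alpha)^j\le2\qquad\text{for }0\le j\le L. \tag{1}$$

We round $P$ to an integer vector $x$ with $|x|=M$, by setting $x_i=\lceil(M-n)p_i\rceil$ and adding any shortfall to $x_1$. If $y\ge x$, then $y/|y|$ approximates $P$ with ratio $|y|/(M-n)$. Among the non-negative integer vectors $y$ with $|y|=a\ge M$, the fraction satisfying $y\ge x$ is
$$w(a)=\binom{a-M+n-1}{n-1}\Big/\binom{a+n-1}{n-1}=\prod_{i=1}^{n-1}\Big(1-\frac M{a+i}\Big). \tag{2}$$
For $a<M$, let $w(a)=0$. Notice that $w$ does not depend on $x$.

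Take a complete binary tree of depth $L$. Give each non-root node $v$ a vector $g(v)$ of $n$ geometric variables, with $\Pr[g_i(v)\ge t]=\theta^t$ for $t=0,1,\dots$, and a stream $h(v)$ of fair bits. All of these are independent. Let $y(v)$ be the minimum of the vectors $g$ on the path to $v$, and write $w(v)=w(|y(v)|)$. At the root, $y$ has infinite entries and $w=1$.

Call $v$ *alive* if $y(v)\ge x$. Ancestors of alive nodes are alive, and a node at depth $j$ is alive with probability $\alpha^j$. For $j\ge1$, the entries of $y(v)$ are independent and identically distributed geometric variables, so $y(v)$ is uniform given its sum. Hence $\mathrm E[w(v)]=\alpha^j$, and the expected total weight of the tree is
$$Z=\sum_{j=0}^L(2\alpha)^j\le4L .$$

Define
$$\Phi(v)=\frac1Z\,\mathrm E\Big[\sum_{u}w(u)\ \Big|\ y(v)\Big],$$
where $u$ ranges over $v$ and its descendants. Then $\Phi=1$ at the root and $\Phi(v)\ge w(v)/Z$ everywhere. If $v$ has depth $j$, its $2^{k-j}$ descendants at depth $k$ have disjoint subtrees, which are identically distributed given $y(v)$. Each such descendant $u$ therefore satisfies
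$$\mathrm E[\Phi(u)\mid y(v)]\le2^{j-k}\Phi(v). \tag{3}$$

Let $\lambda(v)$ be the maximum of $\lceil\log(1/\Phi(u))\rceil$ as $u$ ranges over $v$ and its ancestors. The *label* $\sigma(v)$ has $\lambda(v)$ bits. The root's label is empty, and every other node extends its parent's label to the required length with the first bits of $h(v)$. Nodes with $\lambda(v)=\infty$ have no label. For a string $\tau$, let $C(\tau)$ be the set of nodes whose labels are prefixes of $\tau$. This set is closed under taking ancestors, and its definition does not involve $x$.

For a leaf $v$ with path $v_0,\dots,v_L=v$, write $y_j,w_j,\Phi_j,\lambda_j$ for the values at $v_j$. Call $v$ *good* if it is alive and

- (a) $|y_L|\le(1+1/N)(M-n)$;
- (b) $2^{\lambda_j}w_{j-1}\le K$ for $1\le j\le L$;
- (c) $C(\sigma(v))$ has at most $K$ nodes.

These conditions will give fidelity, short encodings and fast decoding, respectively. We analyse them by conditioning on one path being alive, a standard method for branching processes [11].

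**Lemma 1.** *For every $x$, the tree contains a good leaf with probability at least $1/(5L)$.*

**PROOF.** Fix a leaf $v$, and let $\mathrm E^*$ denote expectation conditioned on $v$ being alive. Let $I_k$ indicate that $v_k$ is alive. If $F\ge0$ depends only on $g(v_1),\dots,g(v_k)$, then
$$\mathrm E^*[F]=\alpha^{-k}\,\mathrm E[I_kF].$$
Both $w$ and $\Phi$ are positive at alive nodes, and we read a product with a zero indicator as zero. We bound four expectations.

First, by memorylessness, each entry of $y_L-x$ has conditional mean $1/(\theta^{-L}-1)\le2^r/L\le2M/L$. Thus
$$\mathrm E^*\big[\,|y_L|-M\,\big]\le\frac M{20N}. \tag{4}$$

Second, let $W=\sum_{j=1}^Lw_{j-1}/w_j$. The minimum of two independent geometric variables is independent of their excesses over that minimum, because their joint probability function factors in these coordinates. For $j\ge2$, it follows that $y_j=\min(y_{j-1},g(v_j))$ is independent of $y_{j-1}-y_j$. Given both $|y_j|$ and $|y_{j-1}|$, the vector $y_j$ is therefore still uniform among those with its sum, and $I_j=1$ with probability $w_j$. Hence
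$$\mathrm E^*\Big[\frac{w_{j-1}}{w_j}\Big]=\alpha^{-j}\,\mathrm E\Big[I_j\frac{w_{j-1}}{w_j}\Big]\le\alpha^{-j}\,\mathrm E[w_{j-1}]=\frac1\alpha\le2 .$$
The same calculation holds for $j=1$, since $w_0=1$. So
$$\mathrm E^*[W]\le2L. \tag{5}$$

Third, let $S=\sum_{k=0}^L2^{\lambda_k}\Phi_k$. For $j\le k$ we have $I_k\le I_j$, so (3) and (1) give
$$\mathrm E^*\Big[\frac{\Phi_k}{\Phi_j}\Big]\le\alpha^{-k}\,\mathrm E\Big[I_j\frac{\Phi_k}{\Phi_j}\Big]\le(2\alpha)^{j-k}\le1 .$$
By the definition of $\lambda$, we have $2^{\lambda_k}\le2\sum_{j\le k}1/\Phi_j$. Therefore
$$\mathrm E^*[S]\le(L+1)(L+2)\le2L^2. \tag{6}$$

Fourth, consider a node $u$ off the path, at depth $k$, whose lowest ancestor on the path is $v_j$. Once all the vectors $g$ are fixed, so are all the label lengths. The bits of $\sigma(u)$ after the first $\lambda_j$ come from streams off the path, so they are uniform and independent of $\sigma(v)$. Thus $u\in C(\sigma(v))$ with probability at most
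$$2^{\lambda_j-\lambda(u)}\le2^{\lambda_j}\Phi(u).$$
Conditioning on $v$ being alive does not affect the vectors $g$ off the path. Averaging over them and using (3) bounds this probability by $2^{j-k}\,2^{\lambda_j}\Phi_j$. For each $j$ there are at most $L$ choices of $k$, and then fewer than $2^{k-j}$ choices of $u$. Including the path itself,
$$\mathrm E^*\big[\#C(\sigma(v))\big]\le L+1+L\,\mathrm E^*[S]\le3L^3. \tag{7}$$

By Markov's inequality, with conditional probability at least $6/10$, none of these four variables exceeds ten times its bound in (4)–(7). In that case (c) is immediate, and (a) holds because $M+M/(2N)\le(1+1/N)(M-n)$. Condition (b) holds because
$$2^{\lambda_j}w_{j-1}=2^{\lambda_j}\Phi_j\cdot\frac{w_j}{\Phi_j}\cdot\frac{w_{j-1}}{w_j}\le SZW\le20L^2\cdot4L\cdot20L=K .$$

Let $X$ be the number of good leaves. We have shown that $\mathrm E[X]\ge(2\alpha)^L/2$. Counting pairs of alive leaves by the depth at which their paths separate, and using (1),
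$$\mathrm E[X^2]\le(2\alpha)^L\Big(1+\sum_{j=0}^{L-1}2^{L-j-1}\alpha^{L-j}\Big)\le(2\alpha)^L(L+1).$$
By the Cauchy–Schwarz inequality, $\Pr[X>0]\ge\mathrm E[X]^2/\mathrm E[X^2]\ge\frac1{4(L+1)}\ge\frac1{5L}$. $\square$

The tree is exponentially large, but we only need to look at a small part of it. This lets us generate it from a short seed, using polynomial hashing [18].

**Lemma 2.** *The tree's random bits can be generated from a seed of $N^{O(1)}$ bits so that, for every $x$, a search taking $N^{O(1)}$ time finds a good leaf for at least a $1/(10L)$ fraction of the seeds. If it finds $v$, then from the seed and any prefix $\tau$ of $\sigma(v)$ we can list the nodes in $C(\tau)$, with their vectors $y$, in $N^{O(1)}$ time.*

**PROOF.** Assume at first that the bits are fully random. We generate $g_i(u)$ from its own stream of bits, as the number of $r$-bit groups before the first all-zero group.

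For a non-root node $u$ at depth $j$,
$$Z\,\Phi(u)=w(u)+\sum_{d=1}^{L-j}2^d\,\mathrm E_\xi\Big[w\Big(\sum_i\min(y_i(u),\xi_{d,i})\Big)\Big],$$
where the $\xi_{d,i}$ are independent and $\Pr[\xi_{d,i}\ge t]=\theta^{dt}$. The distribution of the inner sum is a convolution of $n$ explicit distributions, and its probabilities are dyadic rationals with $O(1+rL|y(u)|)$ bits. We can thus compute $\Phi(u)$ exactly in time polynomial in $N$ and $|y(u)|$.

To list $C(\tau)$, we start at the root and examine both children of each node listed. We discard a child if its value $\lambda$ exceeds the length of $\tau$; otherwise we compare its label with $\tau$. Labels of alive nodes have $O(n\log M)$ bits, because (2) gives $\Phi\ge(M+1)^{-n}/Z$ at every alive node.

The search lists the alive nodes from the root down, giving up if there are more than $100L^2$. It then tests (a)–(c) at each alive leaf, ending the test of (c) as soon as more than $K$ nodes have been listed. It therefore examines at most $T$ nodes, for some $T=N^{O(1)}$. It also gives up if an entry of a vector $g$ that it examines reaches $H=(M+1)\lceil\log(25nTL)\rceil$. Its worst-case time is then $N^{O(1)}$.

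The expected number of alive nodes is $Z\le4L$, so the first cutoff is reached with probability at most $1/(25L)$. Each newly examined vector is independent of everything seen before, so the second is reached with probability at most $nT\theta^H\le1/(25L)$. By Lemma 1, the search succeeds with probability at least $\frac1{5L}-\frac2{25L}>\frac1{10L}$.

The search reads at most $T'=N^{O(1)}$ random bits. Each has an address of $N^{O(1)}$ bits, consisting of a node, a stream and a position. Let the seed be a uniformly random polynomial of degree less than $T'$, over a binary field large enough to contain the addresses. The bit at an address is the last bit of the polynomial's value there. Any $T'$ such bits are independent and uniform. A run of the search is determined by the values at no more than $T'$ addresses, so every run has the same probability as before.

Finally, if $\tau$ is a prefix of $\sigma(v)$, then listing $C(\tau)$ only repeats part of the successful test of (c). $\square$

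We now combine enough seeds to serve every input, as in Newman's argument for reducing shared randomness [12].

**Theorem 3.** *Let $N\ge n\ge2$. There are a deterministic encoder and decoder, sharing a key of $N^{O(1)}$ bits and running in $N^{O(1)}$ time, such that the following holds for all but a $2^{-N}$ fraction of the keys. For every distribution $P$ on $n$ items and every $\rho\ge1+1/N$, the encoder writes at most*
$$(n-1)\log\frac\rho{\rho-1}+O(\log N)$$
*bits, from which the decoder recovers a distribution approximating $P$ with ratio $\rho$. These bits consist of a header of $O(\log N)$ bits and a prefix of a string that does not depend on $\rho$.*

**PROOF.** The key consists of $10L\lceil n\log(M+1)+N\rceil$ independent seeds. By Lemma 2, they all fail for a given $x$ with probability at most $2^{-N}(M+1)^{-n}$. There are at most $(M+1)^n$ vectors $x$. So, with probability at least $1-2^{-N}$, the key contains a successful seed for every $x$.

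The encoder rounds $P$ to $x$ and tries the seeds in order until it finds a good leaf $v$. Nothing so far depends on $\rho$. Let $j\ge1$ be the first index with $|y_j|\le\rho(M-n)$, which exists by (a). Since $y_j\ge x$, the distribution $Q=y_j/|y_j|$ approximates $P$ with ratio $\rho$.

We claim that $w_{j-1}\ge2^{-B-1}$. This is clear if $j=1$. Otherwise $|y_{j-1}|>\rho(M-n)\ge M$, so (2) gives
$$w_{j-1}\ge\Big(1-\frac M{\rho(M-n)}\Big)^{n-1}=2^{-B}\Big(1-\frac n{(\rho-1)(M-n)}\Big)^{n-1}\ge2^{-B-1}.$$
The last step uses $(\rho-1)(M-n)\ge39N^2\ge2n^2$ and Bernoulli's inequality. By (b), it follows that
$$\lambda_j\le B+\log(2K)=B+O(\log N).$$

The encoder writes $\tau=\sigma(v_j)$, which is a prefix of $\sigma(v)$. The header contains the seed's index, the length $\lambda_j$, and the rank of $v_j$ in a fixed ordering of $C(\tau)$. By (c), this rank is at most $K$, so the header takes $O(\log N)$ bits. The decoder lists $C(\tau)$ by Lemma 2, selects $v_j$ and returns $Q$. $\square$

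With a bad key the encoder may report failure, but it never returns a poor approximation. We do not know how to achieve overhead $O(\log n)$ in polynomial time without a key.

Gagie's encodings are nested, in that each further $n$ bits improve the approximation already sent. This property is called successive refinement [4]. We can keep it at a cost of $O(\log n)$ bits per round.

**Theorem 4.** *Let $n$ be sufficiently large, and fix a key for which Theorem 3 holds with $N=n$. Any $P$ can be encoded as a single string whose first $kn-2$ bits, for every integer $1\le k\le\log n$, determine an approximation with ratio*
$$1+\frac{1+O(k\log(n)/n)}{2^k-1}.$$
*Encoding and decoding take polynomial time.*

**PROOF.** Divide the output into rounds, the first of $n-2$ bits and the others of $n$ bits. For a sufficiently large constant $c$, let $\delta_k=ck\log(n)/n$ and
$$\rho_k=1+\frac1{2^{k-\delta_k}-1}\ge1+\frac1n .$$
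Round $k$ contains the header for $\rho_k$, followed by the next bits of the common string from Theorem 3, padded if necessary. The first $k$ rounds contain $kn-O(k\log n)$ bits of that string. This is enough, because $B(n,\rho_k)\le kn-ck\log n$. Finally,
$$\frac1{2^{k-\delta}-1}=\frac{1+O(|\delta|)}{2^k-1}\qquad\text{for }k\ge1\text{ and }|\delta|\le\tfrac12, \tag{8}$$
which gives the stated ratio. $\square$

## 3 A Lower Bound for Every Ratio

Comparing ordinary volumes does not give a tight lower bound, because it ignores distributions with many zero probabilities. We use a measure with an atom at zero in each coordinate. It is an exponential tilt of the optimal input to the additive exponential-noise channel, studied by Verdú [17]. With input mean 1 and noise mean $\rho-1$, that channel has capacity $\log\frac\rho{\rho-1}$. Si, Koyluoglu and Vishwanath [14] give codes for the related problem of compressing independent exponential variables.

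**Theorem 5.** *Let $n\ge2$ and $\rho>1$. Suppose a fixed decoder can produce an approximation with ratio $\rho$ to every distribution on $n$ items, from a string of at most $\ell$ bits. Then*
$$\ell\ge(n-1)\log\frac\rho{\rho-1}-\frac32\log(n+1)-4 .$$

**PROOF.** Let $m<2^{\ell+1}$ be the number of distributions produced from such strings, and let $\epsilon=\rho-1$. We claim that
$$m\ge\frac{\epsilon}{e^2\rho\sqrt n}\binom nk\epsilon^{-k}\qquad\text{for }0\le k\le n. \tag{9}$$
For $k=0$ the right side is less than 1. For $k\ge1$, let $c=k/\epsilon$ and $\eta=\epsilon/(k\rho)$. On $[0,\infty)$, take a unit atom at zero plus $c$ times Lebesgue measure, and let $\nu$ be the product of $n$ copies of this measure. Since $1+\int_0^tce^{cs}\,ds=e^{ct}$, every real vector $y\ge0$ satisfies
$$\int_{0\le x\le y}e^{c|x|}\,d\nu(x)=e^{c|y|}. \tag{10}$$

Let $U=\{x\ge0:1\le|x|\le1+\eta\}$. If $x\in U$, then one of the $m$ distributions, $Q$, approximates $x/|x|$ with ratio $\rho$, so $x\le(1+\eta)\rho Q$. By (10) and $|x|\ge1$, the part of $U$ served by any one $Q$ has measure at most
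$$e^{c((1+\eta)\rho-1)}=e^{k+1}.$$
On the other hand, the points of $U$ with exactly $k$ non-zero entries have measure
$$\binom nkc^k\,\frac{(1+\eta)^k-1}{k!}\ \ge\ \binom nk\epsilon^{-k}\,\frac{k^k}{k!}\cdot\frac\epsilon\rho\ \ge\ \binom nk\epsilon^{-k}\,\frac{e^{k-1}}{\sqrt k}\cdot\frac\epsilon\rho ,$$
where we used $k!\le e\,k^{k+1/2}e^{-k}$. Dividing by $e^{k+1}$ proves (9).

Since $\sum_k\binom nk\epsilon^{-k}=(\rho/\epsilon)^n$, averaging (9) over $k$ gives
$$m\ge\frac{(\rho/\epsilon)^{n-1}}{e^2(n+1)^{3/2}} .$$
Taking logarithms completes the proof. $\square$

Theorem 3 is therefore optimal to within $O(\log n)$ bits whenever $\rho\ge1+n^{-O(1)}$. By (8), for $1\le k\le\sqrt n$, no method using $kn-2$ bits guarantees a ratio below
$$1+\frac{1-O((k+\log n)/n)}{2^k-1}.$$
Together with Theorem 4, this shows that the best ratio for $2n-2$ bits is $4/3\pm O(\log(n)/n)$.

## 4 A Data Structure with Constant-Time Queries

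If we accept an overhead of $o(n)$ bits, we can dispense with the key and work in linear time. We cut $P$ into blocks short enough for table look-up. Gupta, Verdú and Weissman [6] used short blocks similarly for lossy source coding, and our tables come from the usual greedy covering argument [9].

Let $T_a$ be the set of non-negative integer vectors of length $b$ whose sum is at most the integer $a$. It has $\binom{a+b}b$ elements, a number between $a^b/b!$ and $(a+b)^b/b!$.

**Lemma 6.** *Let $b\ge2$ and $A\ge1$ be integers. There is a fixed-length code of $b\log(1+A/b^2)+O(\log b)$ bits that represents each $x\in T_A$ by an integer vector $y\ge x$ with $|y-x|\le b^2$. Its tables take $2^{O(b\log b)}$ bits and time to build. With words of $\Omega(b\log b+\log A)$ bits, encoding takes $O(b)$ time and recovering one entry of $y$ takes $O(1)$ time.*

**PROOF.** Let $s=b^2$, and say that $y$ *serves* $x$ if $y-x\in T_s$. Let $X$ and $Y$ be finite sets of integer vectors with $X+T_s\subseteq Y$. Each member of $X$ is served by $\#T_s$ members of $Y$. For any subset of $X$, some member of $Y$ therefore serves at least a fraction $\#T_s/\#Y$ of that subset. Choosing greedily, we serve all of $X$ with at most
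$$1+\frac{\#Y}{\#T_s}\ln\#X \tag{11}$$
vectors.

If $A\le b^5$, take $X=T_A$ and $Y=T_{A+s}$. Then $\ln\#X=O(b\log b)$ and
$$\frac{\#Y}{\#T_s}=\prod_{i=1}^b\frac{A+s+i}{s+i}\le(1+A/s)^b .$$
We store the index of a chosen vector that serves $x$.

If $A>b^5$, choose an integer $t\ge0$ such that $a=A/(2^tb^3)$ lies in $[b^2,2b^2)$. Write
$$x_i=b^3(2^tu_i+f_i)+d_i,\qquad0\le f_i<2^t,\quad0\le d_i<b^3 .$$
We store $u$ by its index in $T_{\lfloor a\rfloor}$, and each $f_i$ in $t$ bits. We also store the index of a vector $d'$ serving $d$, using (11) with $X=\{0,\dots,b^3-1\}^b$ and $Y=\{0,\dots,b^3+s-1\}^b$. Replacing $d$ by $d'$ in the formula for $x$ gives $y$. The number of possibilities is at most
$$\frac{(a+b)^b}{b!}\cdot2^{tb}\cdot\frac{(b^3+s)^b\,b!}{s^b}\cdot O(b\log b)\le\Big(1+\frac1b\Big)^{2b}\Big(\frac As\Big)^bO(b\log b).$$
This gives the stated length, since using separate fields costs only $O(1)$ more bits.

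In both cases we tabulate the maps between vectors and indices, in both directions. All tabulated vectors have entries of size $O(b^5)$, which gives the bounds on the tables and on the running times. $\square$

It remains to give each block its own scale. A coarse scale is enough, because we round the probabilities after choosing it.

**Theorem 7.** *Let $\rho>1$ satisfy $\kappa=\log\frac\rho{\rho-1}\le\sqrt n$, and suppose words have $\Omega(\kappa+\log n)$ bits. For any distribution $P$ on $n$ items, we can build, deterministically and in $O(n)$ time, a data structure for a distribution $Q$ that approximates $P$ with ratio $\rho$. It returns any $q_i$ exactly, as a fraction, in $O(1)$ time. Including all tables, it occupies*
$$(n-1)\log\frac\rho{\rho-1}+O\Big(\frac{n(\log\log n)^2}{\log n}\Big)$$
*bits.*

**PROOF.** Let $b=\max(2,\lfloor\gamma\log n/\log\log n\rfloor)$ for large $n$, where the constant $\gamma>0$ is small enough that the tables in Lemma 6 take $O(\sqrt n)$ bits and time. Pad $P$ with zeros and divide it into $m=\lceil n/b\rceil$ blocks, with total probabilities $\mu_1,\dots,\mu_m$.

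Obtain $c_j$ by rounding $\lfloor bm\mu_j\rfloor+1$ up to $\lceil\log b\rceil+1$ significant binary digits. In floating-point form, $c_j$ takes $O(\log\log n)$ bits and as much time to compute. We have $bm\mu_j<c_j\le(1+1/b)(bm\mu_j+1)$, so
$$\sum_jc_j\le(1+1/b)^2\,bm .$$

Let $A=\lceil b^2(1+1/b)^3/(\rho-1)\rceil$. For $i$ in block $j$, let $x_i=\lfloor Abm\,p_i/c_j\rfloor$. Each block of $x$ lies in $T_A$, so Lemma 6 represents it by a block of a vector $y$. For $i\le n$ in block $j$, define
$$z_i=c_j(y_i+1),\qquad q_i=z_i/|z| .$$
Then $z_i>Abm\,p_i$. Moreover,
$$|z|\le Abm+(b^2+b)\sum_jc_j\le bm\big(A+b^2(1+1/b)^3\big)\le\rho\,Abm .$$
Hence $p_i<\rho q_i$ for every $i$.

We store the tables, the parameters, $|z|$, and one fixed-length record per block, holding $c_j$ and the block's code. Since
$$1+\frac A{b^2}\le\Big(1+\frac1b\Big)^3\frac\rho{\rho-1},$$
each record takes $b\kappa+O(\log\log n)$ bits. As $mb\le n-1+b$ and $\kappa\le\sqrt n$, the total is
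$$(n-1)\kappa+O(m\log\log n+b\sqrt n),$$
which is within the stated bound.

All the integers used have $O(\kappa+\log n)$ bits, so construction takes $O(n)$ time. A query reads $c_j$ and $|z|$, recovers $y_i$ by Lemma 6, and returns $c_j(y_i+1)/|z|$. $\square$

To fit a budget of $kn-2$ bits, with $1\le k\le\sqrt n$ and $n$ large, take $\kappa=k-c(\log\log n)^2/\log n$ for a sufficiently large constant $c$. By (8), the ratio is
$$1+\frac{1+o(1)}{2^k-1},$$
uniformly in $k$, and by Theorem 5 only the $o(1)$ term can be improved.
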